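# Stability of Federated Gradient Alignment under Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

FedIIR learns invariant relationships by aligning each client's classifier gradient with a global gradient, which it freezes during local training to save communication. We ask whether an invariant predictor then remains an attractor, and we determine the sharp thresholds. Let γ be the penalty factor, L the smoothness constant, K the number of local steps and η_l the local step-size. If γL < 3, a minimizer shared by the clients is stable for every K, even when the representation is trained. The constant 3 is optimal. As γL → ∞, with a fixed representation and full participation, the stability boundary is (K−1)η_l L ∼ 64(γL)^{−3/2}. Beyond it, FedIIR diverges on a two-dimensional least-squares problem for every server step-size. This boundary follows from a necessary and sufficient criterion for general local solvers. The criterion also identifies a repair: apart from a single gradient step, a proximal step is essentially the only solver that is stable at every penalty strength.

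## 1. Introduction

A federated model should serve clients that never took part in its training. FedIIR (Guo et al., 2023) pursues this goal by penalizing the distance between the local and global gradients of the classifier. The global gradient is expensive to communicate, so it is computed once per round and held fixed while the clients take K steps.

**Question** *Suppose a model is optimal for every client, so that it minimizes both the risk and the alignment penalty. How much local training can FedIIR perform before it is driven away from this model?*

**A Perturbative Perspective** Guo et al. (2023) treat local drift as an error term. The full statements of their convergence theorems, in their Appendix E.3, require $K\eta_lL<1/(12(1+\gamma L)^2)$. In that range a round is close to one gradient step. Their analysis does not say whether longer local training is harmful, or only harder to analyze.

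**Motivation** For FedAvg the answer is simple. Every client moves toward a shared minimizer, however long it trains. A FedIIR client is instead pulled toward a point where its gradient equals the frozen global one. For a client with low curvature, that point is farther from the minimizer than the broadcast model is.

**A New Perspective: Feedback** We treat the frozen gradient as a feedback loop and ask when the loop is stable for all L-smooth clients. Our contributions are as follows.

1. We give an exact stability criterion that covers all dimensions, numbers of clients and cohort sizes (Theorem 2).
2. We prove that unlimited local training is safe for γL < 3 and can diverge for γL > 3. We also find the exact threshold under client sampling (Theorems 3 and 4).
3. For large γL we determine the longest safe local training, including its leading constant (Theorem 5). The exponent 3/2 is caused by non-commuting client Hessians.
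4. We give a variant that is stable for every γ and show that it is essentially unique (Theorem 7).

## 2. Preliminaries

**Notation** There are finitely many clients, and $\mathbb E$ averages over them with given weights. Client c has risk $R_c(\theta)$, where $\theta=(\phi,\omega)$ collects the parameters of the representation and the classifier. The matrix Π selects the classifier coordinates. For a fixed representation, as in the convergence analysis of Guo et al. (2023), Π = I. We take γ > 0 and write

$$\Gamma=\gamma L,\qquad \Lambda=L(1+\Gamma).$$

**FedIIR** In each round, a cohort $\mathcal C$ computes the mean $\bar g$ of its classifier gradients at the broadcast model. Each member then takes K gradient steps of size $\eta_l$ on

$$F_c(\theta)=R_c(\theta)+\tfrac\gamma2\|\Pi\nabla R_c(\theta)-\bar g\|^2 .$$

The server adds $\eta_g$ times the mean displacement. We use full-batch gradients and always assume $0<\eta_l\le1/\Lambda$, so that local descent is itself stable.

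The cohort is either the whole federation or C ≥ 2 independent draws from it. We put χ = 1 in the first case and χ = 1 − 1/C in the second. The *moving-average version* of FedIIR replaces $\bar g$ by $\tilde g^t=\upsilon\tilde g^{t-1}+(1-\upsilon)\bar g$, where 0 ≤ υ < 1.

**Assumption A.** The risks are $C^3$ near a point $\theta^*$ at which every $\nabla R_c$ vanishes. The Hessians $H_c=\nabla^2R_c(\theta^*)$ satisfy $0\preceq H_c\preceq LI$ and $\bar H:=\mathbb EH_c\succ0$.

For a fixed representation and convex risks, $\theta^*$ is an invariant predictor in the sense of Arjovsky et al. (2019). We call the weighted family $(H_c)$ a *federation*. Every federation arises from a least-squares problem with a common regression vector.

**Why study large Γ?** Consider least squares with Π = I and no common minimizer. Suppose that all clients have the same gradient g at an *aligned point* $\omega^\circ$, and put $V=\mathbb E(H_c-\bar H)^2\preceq L\bar H$. The FedIIR objective is minimized at $\omega^\circ-(\bar H+\gamma V)^{-1}g$. In the $\bar H$-norm, this point is closer to $\omega^\circ$ than the ERM solution by a factor of at most 1 + Γ. Removing most of the bias of ERM therefore requires large Γ.

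## 3. The Stability Criterion

### 3.1. One Round as a Linear Map

Define

$$A_c=H_c+\gamma H_c\Pi^\top\Pi H_c,\qquad q(\lambda)=\eta_l\sum_{j=0}^{K-1}(1-\eta_l\lambda)^j,\qquad p(\lambda)=\lambda q(\lambda)=1-(1-\eta_l\lambda)^K .$$

Then $0\preceq A_c\preceq\Lambda I$. Let $\theta^*+e$ be the broadcast model and $\bar H_{\mathcal C}$ the cohort mean of the Hessians. To first order in e, the initial local gradient is $A_ce-\gamma H_c\Pi^\top\Pi\bar H_{\mathcal C}e$. Each step multiplies the local gradient by $I-\eta_lA_c$, so the displacement is $-q(A_c)$ times the initial gradient. The round therefore has Jacobian $I-\eta_gM_{\mathcal C}$, where

$$M_{\mathcal C}=\operatorname*{mean}_{c\in\mathcal C}\ q(A_c)H_c\big[I+\gamma\Pi^\top\Pi(H_c-\bar H_{\mathcal C})\big].$$

Averaging over the cohort gives

$$M=\mathbb E\Big[q(A_c)H_c\big(I+\chi\gamma\,\Pi^\top\Pi(H_c-\bar H)\big)\Big].\tag{1}$$

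**Definition 1.** A federation is *stable* if all eigenvalues of M have positive real part. It is *unstable* if some eigenvalue has negative real part.

In the stable case there is $W\succ0$ with $WM+M^\top W=I$. For small $\eta_g$, the linearized round then contracts the W-norm in mean square. In the unstable case, $I-\eta_gM$ has spectral radius above 1 for every $\eta_g>0$.

For least squares these statements are global and need no common minimizer, because the round is an affine map with this linear part. Instability then means that the expected iterate diverges exponentially from almost every initialization. For other losses under full participation, the statements give local attraction or instability of $\theta^*$.

### 3.2. A Necessary and Sufficient Condition

Let Π = I. We say that a local solver has *response* r if its displacement is, to first order, $-r(H_c)$ times the initial local gradient. We require r to be continuous and positive on [0, L]. FedIIR has response $r(h)=q(h+\gamma h^2)$. With $k=\chi\gamma$ and $f(h)=hr(h)$, equation (1) becomes

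$$M=\mathbb E\big[f(H_c)\big(I+k(H_c-\bar H)\big)\big].\tag{2}$$

**Theorem 2.** *No federation is unstable if and only if there are real numbers α, β such that*

$$k^2h\,\big[1-(\alpha+\beta h)r(h)\big]^2\le4(k\alpha-\beta)\,r(h)\qquad\text{for all }h\in(0,L].\tag{3}$$

*If (3) holds strictly, every federation is stable. If no such α, β exist, there is an unstable federation of at most six strongly convex clients in dimension two.*

Condition (3) asks that 1/r be close to an affine function, and the tolerance tends to zero as the penalty grows. The proof is in Appendix B.

**Discussion of related work** On quadratics, FedAvg and FedProx perform gradient descent on a convex surrogate (Charles & Konečný, 2021), so they are never unstable. The matrix (2) is in general not symmetric. Its closest precedent is DANE (Shamir et al., 2014). For strongly convex clients, K → ∞ and χ = η_g = 1, FedIIR multiplies the error by $\mathbb E[(H_c+\gamma^{-1}I)^{-1}]\bar H$, while DANE multiplies it by the identity minus a matrix of this form. Appendix A has further comparisons.

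### 3.3. A Proximal Variant

The criterion suggests making 1/r exactly affine. Let the client evaluate the gradient of the penalty once, at the broadcast model ω, and return

$$\Delta_c=\arg\min_\Delta\ R_c(\omega+\Delta)+\gamma\big\langle\nabla^2R_c(\omega)(\nabla R_c(\omega)-\bar g),\Delta\big\rangle+\tfrac1{2\tau}\|\Delta\|^2 .\tag{4}$$

For non-convex risks we take the local minimizer near zero. This is the FedProx subproblem (Li et al., 2020) with an added linear term, and it communicates the same quantities as FedIIR. Linearizing its optimality condition gives $r(h)=\tau/(1+\tau h)$.

## 4. Theoretical Analysis

### 4.1. Weak Alignment

Let $B=\mathbb E\,p(A_c)$, let $B_{\mathcal C}$ be the corresponding cohort mean, and put $m=\lambda_{\min}(B)$. Assumption A gives m > 0. If every $H_c\succeq\mu I$, then $m\ge1-(1-\eta_l\mu)^K$.

**Theorem 3.** *Let Π be arbitrary. Suppose Γ < 3, and put ρ = (1+Γ)/4. The following hold for every K.*

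*(i) With full participation and $0<\eta_g\le1$,*

$$\|(I-\eta_gM)^t\|\le2\big(1-\eta_g(1-\rho)m\big)^t .$$

*The linearized moving-average version also converges.*

*(ii) If $\eta_g\le(1-\rho)/9$, then every cohort satisfies*

$$\|(I-\eta_gM_{\mathcal C})e\|^2\le\|e\|^2-\eta_g(1-\rho)\,e^\top B_{\mathcal C}e .$$

*Conversely, for every Γ > 3 there are two one-dimensional least-squares clients with a common minimizer on which FedIIR with full participation diverges once $K\eta_l$ is large. This happens for every $\eta_g>0$ and every υ.*

Below the threshold, local steps thus keep their benefit, at the price of the factor (3−Γ)/4 in the rate. Client sampling moves the threshold only slightly.

**Theorem 4.** *Let Π = I and $\Gamma_\chi=\chi^{-1}+2\chi^{-1/2}$. If $\Gamma<\Gamma_\chi$, every federation is stable for every K. If $\Gamma>\Gamma_\chi$, some federation of two one-dimensional clients is unstable whenever $K\eta_l$ is large.*

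For cohorts of three clients the threshold is $3/2+\sqrt6\approx3.95$. Both theorems are proved in Appendix C.

### 4.2. Strong Alignment

**Theorem 5.** *Let Π = I and*

$$\Xi=\sqrt\chi\,(K-1)\,\eta_lL\,\Gamma^{3/2}.$$

*For every δ > 0 there is $\Gamma_0$ such that the following hold for all $\Gamma\ge\Gamma_0$ and all K, $\eta_l$ and χ.*

*(i) If Ξ ≤ 64 − δ, every federation is stable.*

*(ii) If Ξ ≥ 64 + δ, some federation of dimension at most two is unstable.*

The usual rule for local methods takes $K\eta_l$ to be a small constant divided by the smoothness of the local objective, which here is Λ. For any such constant and any K ≥ 2, this gives Ξ → ∞ as Γ → ∞. So two local steps already suffice for divergence.

The next result shows that this failure cannot be seen with commuting Hessians. It also shows that the exponent 3/2 remains correct when the representation is trained.

**Proposition 6.** *(i) If Π = I, the $H_c$ commute and $K\eta_l\Lambda\le1$, then the federation is stable.*

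*(ii) Let Π be arbitrary and Γ ≥ 3. If $(K-1)\eta_l\Lambda\sqrt\Gamma\le2$, then parts (i) and (ii) of Theorem 3 hold with ρ = (Γ+0.6)/(Γ+1).*

The unstable examples extend to a trained representation by adding decoupled coordinates, so the condition in (ii) is optimal up to a constant as Γ → ∞. The proofs are in Appendix D.

### 4.3. Stability at Every Penalty Strength

**Theorem 7.** *Let Π = I and $G=\mathbb E(I+\tau H_c)^{-1}$.*

*(i) For the solver (4) and all γ, τ, χ, the eigenvalues of M are real and lie in $[\lambda_{\min}(I-G),\,1+\Gamma]\subset(0,\infty)$. If every $H_c\succeq\mu I$, the choices τ = 1/μ and $\eta_g=1/(1+\Gamma)$ give*

$$\|(I-\eta_gM)^t\|\le\sqrt{1+L/\mu}\,\Big(1-\frac1{2(1+\Gamma)}\Big)^t .$$

*(ii) For least squares with an aligned point $\omega^\circ$ and $V\succ0$, the fixed point of the expected round of (4) is $\omega^\circ+O(1/\gamma)$ as γ → ∞.*

*(iii) Let r be a nonincreasing response that does not depend on γ. No federation is unstable for any γ if and only if r is constant or a multiple of $1/(1+\tau h)$ for some τ > 0.*

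By (i), the number of rounds depends only logarithmically on the condition number. By (iii), it is not enough to freeze the penalty gradient and keep K ≥ 2 ordinary steps, since that response is a nonconstant polynomial. The proof is in Appendix E.

## 5. Examples

Both examples have two equally weighted clients and full participation. Equation (2) then reads

$$M=\tfrac12\big(f(H_1)+f(H_2)\big)+\tfrac\gamma4\big(f(H_1)-f(H_2)\big)(H_1-H_2).$$

**Many local steps.** Take $R_1=\omega^2/2$, $R_2=9\omega^2/2$, γ = 1 and $\eta_l=1/90$. Then $M=\frac34(44/45)^K-\frac12$. With $\eta_g=1$, FedIIR converges for K ≤ 18 and diverges for K ≥ 19. FedAvg converges for every K, and the solver (4) with τ = 1 halves the error in each round.

**Two local steps.** Take L = 1, K = 2 and $\eta_l=1/(2\Lambda)$, a schedule that is safe for all commuting Hessians. As γ → ∞, $2f(h)/\eta_l$ tends to $\psi(h)=4h-h^3$. Let

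$$H_1=\tfrac14\begin{pmatrix}3&1\\1&1\end{pmatrix}+\epsilon I,\qquad H_2=\tfrac14\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad w=\begin{pmatrix}1\\-1\end{pmatrix}.$$

At ε = 0 we have $w^\top(\psi(H_1)-\psi(H_2))w=-1/16$. For small ε > 0 this value stays negative, while $H_1-H_2\succ0$. The product of the two differences therefore has a negative eigenvalue, and the federation is unstable for all large γ. The cause is that ψ is increasing on [0, 1] but not matrix monotone in the sense of Löwner (1934).

## 6. Conclusion

Freezing the global gradient can make an invariant predictor unstable. FedIIR tolerates unlimited local training when γL < 3, and only $(K-1)\eta_lL$ of order $(\gamma L)^{-3/2}$ when γL is large. For a fixed representation, a proximal step with a linearized penalty removes the restriction. The results are global for least squares and local for other losses. They do not cover mini-batch noise.

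## A. Related Work

**Gradient Alignment** Koyama & Yamaguchi (2020) penalize the variance of gradients across environments. Dandi et al. (2022) obtain such a penalty implicitly in federated training through small-step expansions. Wang et al. (2026) study what invariance objectives, including this one, select. We know of no earlier sharp stability threshold for local training on an alignment penalty.

**Local Update Methods** Pathak & Wainwright (2020) and Charles & Konečný (2021) show that local steps bias the fixed point. Charles & Rush (2022) show that, beyond quadratics, FedAvg need not follow a gradient field. Our instability is a different effect, since it occurs for quadratics whose fixed point is exactly right. DANE and SCAFFOLD (Karimireddy et al., 2020) also hold a global gradient estimate fixed, but they use it as an additive correction.

**Techniques** The sufficiency proof of Theorem 2 uses a Lyapunov function of Lur'e–Postnikov type together with a multiplier. This is a standard device of robust control, applied to optimization by Lessard et al. (2016). Establishing tightness by duality is in the spirit of Taylor et al. (2018). The scalar example in Appendix C is the extremal case of the Shisha–Mond (1967) bound on the difference between the arithmetic and harmonic means.

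## B. Proof of Theorem 2

Put $a=k\alpha-\beta$ and $b=\beta$, an invertible change of variables. Define the binary quadratic form

$$\Psi_h(v,z)=z(z-khv)+f(h)\big((1+kh)v-z\big)(av+bz).$$

Its discriminant is

$$\big[kh-f(h)\big(a+b(1+kh)\big)\big]^2-4af(h),$$

which is h times the left side of (3) minus h times the right side. Also $\Psi_h(1,1+kh)>0$. Hence (3) holds at h exactly when $\Psi_h$ is positive semidefinite, and it holds strictly exactly when $\Psi_h$ is positive definite. At h = 0 we have $\Psi_0=z^2$.

**Sufficiency.** Assume (3) and let $W=aI+bk\bar H$. For a real vector v put $z=k\bar Hv$. Since $\mathbb E\langle z,z-kH_cv\rangle=0$,

$$\begin{aligned}\langle Wv,Mv\rangle&=\mathbb E\Big[\big\langle av+bz,\ f(H_c)\big((I+kH_c)v-z\big)\big\rangle+\langle z,z-kH_cv\rangle\Big]\\&=\mathbb E\sum_j\Psi_{h_{cj}}(v_{cj},z_{cj})\ \ge0 .\end{aligned}\tag{5}$$

Here $h_{cj}$ are the eigenvalues of $H_c$, and $v_{cj},z_{cj}$ are coordinates in an orthonormal eigenbasis of $H_c$. Thus $WM+M^\top W\succeq0$.

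Next, $\Psi_h(1,kh)=f(h)(a+bkh)$, so $a+bkh\ge0$ on (0, L]. The pair a = b = 0 violates (3), so this affine function is positive on (0, L). If $\bar H\prec LI$, it follows that $W\succ0$. An eigenpair $Mv=\lambda v$ then satisfies $2\operatorname{Re}\lambda\cdot v^*Wv\ge0$, so Re λ ≥ 0. The general case follows by replacing $H_c$ with $(1-\epsilon)H_c$ and letting ε → 0.

If (3) is strict, then $a+bkh>0$ on (0, L], so $W\succ0$. Equality in (5) forces $H_cv=0$ for every client, hence v = 0. Therefore Re λ > 0.

**Necessity.** Suppose that no α, β satisfy (3). For h ∈ (0, L] and real y, define

$$U(h,y)=\Big(1-khy,\ \ f(h)\big((1+kh)y-1\big)y,\ \ f(h)\big((1+kh)y-1\big)\Big)\in\mathbb R^3,$$

so that $\Psi_h(y,1)=\langle(1,a,b),U(h,y)\rangle$.

We claim that these vectors generate $\mathbb R^3$ as a convex cone. Otherwise some nonzero $(a_0,a,b)$ has nonnegative inner product with all of them. Letting h → 0 gives $a_0\ge0$. If $a_0>0$, rescaling yields a solution of (3). If $a_0=0$, then $((1+kh)y-1)(ay+b)\ge0$ for all y. So $ay+b$ vanishes at $y=1/(1+kh)$ for every h, which forces a = b = 0. This proves the claim.

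By Carathéodory's theorem for cones, there are probability measures $P_+$ and $P_-$, each supported on at most three pairs (h, y), under which $\mathbb EU$ is a positive multiple of (0, −1, 1) and of (0, −1, −1) respectively. Every mixture of $P_+$ and $P_-$ has $\mathbb E[khy]=1$ and $\mathbb EU_2<0$.

Assign to (h, y) the client $H=h\,uu^\top$, where $u=(\cos\epsilon y,\sin\epsilon y)^\top$. Then

$$M=\mathbb E[f(h)(1+kh)uu^\top]-\mathbb E[f(h)uu^\top]\,\mathbb E[kh\,uu^\top].$$

The second column of $\mathbb E[kh\,uu^\top]$ is $(\epsilon+O(\epsilon^3),\,O(\epsilon^2))^\top$. Uniformly over the mixtures, this gives

$$M_{12}=\epsilon\,\mathbb EU_3+O(\epsilon^3),\qquad M_{22}=\epsilon^2\,\mathbb EU_2+O(\epsilon^4).$$

Fix a small ε > 0. Then $M_{22}<0$ for all mixtures, and $M_{12}$ has opposite signs at $P_+$ and $P_-$. Some mixture therefore has $M_{12}=0$, and its matrix M has the negative eigenvalue $M_{22}$. Finally, replace each H by $(1-\epsilon')H+\epsilon'LI$. For small ε′ > 0 the clients are strongly convex, and an eigenvalue with negative real part persists. ∎

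## C. Analysis of Weak Alignment

Replacing $(H_c,\gamma,\eta_l)$ by $(\gamma H_c,1,\eta_l/\gamma)$ leaves M and B unchanged. In this appendix we therefore take γ = 1, L = Γ and Λ = Γ(1+Γ). The function p is increasing and concave on [0, Λ]. With $p_*=p(\Lambda)$,

$$p_*\lambda/\Lambda\le p(\lambda)\le p_*\le1.\tag{6}$$

Under full participation M = B − N, where $N=\mathbb E[q(A_c)H_c]\,\Pi^\top\Pi\bar H$.

### C.1. A Technical Lemma

**Lemma 8.** *For any weighted family with $0\preceq H_c\preceq\Gamma I$ and any complex vector v,*

$$|v^*Nv|\le\tfrac{1+\Gamma}4\,v^*Bv .$$

*Proof.* We have $v^*Nv=\langle y,z\rangle$ with $y=\mathbb E\,\Pi H_cq(A_c)v$ and $z=\mathbb E\,\Pi H_cv$. Choose a unit complex number ζ with $\langle y,\zeta z\rangle\ge0$. For every ν > 0, Jensen's inequality gives

$$4\nu|v^*Nv|\le\|\nu y+\zeta z\|^2\le\mathbb E\big\|\Pi H_c\big(\nu q(A_c)+\zeta I\big)v\big\|^2 .\tag{7}$$

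Take $\nu=(1+\Gamma)/p_*$. It suffices to bound the term of each client by $\nu(1+\Gamma)\,v^*p(A_c)v$. Drop the index c, and assume by continuity that $H\succ0$.

Let $D=\Pi H\Pi^\top$. Then $\Pi A=(I+D)\Pi H$ and $\Pi A\Pi^\top=D+D^2$. The required bound is therefore $\|T\|^2\le\nu(1+\Gamma)$, where

$$T=(I+D)^{-1}\Pi\,\big(\nu p(A)+\zeta A\big)\,p(A)^{-1/2}.$$

By (6), for 0 < λ ≤ Λ,

$$\frac{|\nu p(\lambda)+\zeta\lambda|^2}{\nu p(\lambda)}\le\nu p(\lambda)+2\lambda+\frac{\lambda^2}{\nu p(\lambda)}\le(1+\Gamma)+(2+\Gamma)\lambda .$$

Consequently

$$\begin{aligned}\nu^{-1}(I+D)\,TT^*(I+D)&\preceq(1+\Gamma)I+(2+\Gamma)(D+D^2)\\&=(1+\Gamma)(I+D)^2-D(\Gamma I-D).\end{aligned}$$

Since $0\preceq D\preceq\Gamma I$, we obtain $TT^*\preceq\nu(1+\Gamma)I$. ∎

### C.2. Proof of Theorem 3

(i) Since $0\preceq B\preceq I$, Lemma 8 gives, for every complex unit vector v,

$$|v^*(I-\eta_gM)v|\le1-\eta_gv^*Bv+\eta_g|v^*Nv|\le1-\eta_g(1-\rho)m .\tag{8}$$

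The numerical radius $w(J)=\max_{\|v\|=1}|v^*Jv|$ satisfies $\|J\|\le2w(J)$ and Berger's inequality $w(J^t)\le w(J)^t$ (see Pearcy, 1966). Together these give the stated bound.

Suppose that the moving-average version has an eigenvalue ξ with |ξ| ≥ 1. Eliminating $\tilde g$ from the eigenvalue equation yields a unit vector v with

$$\xi v=(I-\eta_gB)v+\eta_g\frac{(1-\upsilon)\xi}{\xi-\upsilon}Nv .\tag{9}$$

The fraction has modulus at most 1. The estimate in (8) then gives |ξ| < 1, a contradiction.

(ii) Apply Lemma 8 to the cohort, and write $\|v\|_B^2=v^*B_{\mathcal C}v$. Polarization gives $|u^*N_{\mathcal C}v|\le2\rho\|u\|_B\|v\|_B$. Since $B_{\mathcal C}\preceq I$, it follows that $\|M_{\mathcal C}e\|\le3\|e\|_B$. Hence

$$\|e-\eta_gM_{\mathcal C}e\|^2\le\|e\|^2-\big(2\eta_g(1-\rho)-9\eta_g^2\big)\|e\|_B^2,$$

which proves (ii).

**Converse.** We treat general χ. Let $s=\sqrt{1+\Gamma}$. Take scalar curvatures ε and Γ, with weights $1/(s+1)$ and $s/(s+1)$. As $K\eta_l\to\infty$ we have $f(h)\to1/(1+h)$, and so

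$$M\to\mathbb E\tfrac1{1+h}+\chi\Big(1-\mathbb E\tfrac1{1+h}\cdot\mathbb E(1+h)\Big).$$

As ε → 0, the two means tend to $1/s$ and $s^2-s+1$. The right side therefore tends to $(1-\chi(s-1)^2)/s$, which is negative exactly when $\Gamma>\Gamma_\chi$. In that case a fixed small ε gives M < 0 for all large $K\eta_l$.

For χ = 1 we have $\Gamma_\chi=3$. In the scalar case with v = 1, the left side of (9) minus the right side equals $\eta_gM<0$ at ξ = 1 and tends to +∞ as ξ → ∞. So there is an eigenvalue ξ > 1 for every υ. ∎

### C.3. Proof of Theorem 4

Instability was just proved. For Γ < 3, averaging Lemma 8 over cohorts gives $\operatorname{Re}v^*Mv\ge(1-\rho)v^*Bv>0$ for v ≠ 0, which implies stability.

Now let $3\le\Gamma<\Gamma_\chi$. Put $s=\sqrt{1+\Gamma}$ and $k_0=(s-1)^{-2}$, so that $\chi<k_0\le1$. Rescaling r does not affect stability, so divide it by $p_*$. Then (6) gives

$$\frac h{\Gamma s^2}\le f(h)\le\frac1{1+h}.$$

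Choose $\alpha=2s/k_0$ and $\beta=1-1/k_0$, so that $k_0\alpha-\beta=s^2$. Condition (3) with $k=k_0$ becomes

$$\big[k_0h-\big(2s-(1-k_0)h\big)f\big]^2\le4s^2f .$$

This constraint is convex in f, so it suffices to check the two endpoints.

* At $f=1/(1+h)$ it reads $|k_0h^2+h-2s|\le2s\sqrt{1+h}$. The expression inside the absolute value is convex and at least −2s. It equals −2s at h = 0 and $2s^2$ at h = Γ. The right side is concave, at least 2s, and equal to $2s^2$ at h = Γ. The inequality follows.
* At $f=u/s^2$, where u = h/Γ, it reads $\sqrt u\,|k_0\Gamma-2/s+(1-k_0)\Gamma u/s^2|\le2$. The expression inside the absolute value is nondecreasing in u, is at least −1, and equals 2 at u = 1. The inequality follows.

Since α > 0 ≥ β, the quantity $(k\alpha-\beta)/k^2$ is strictly decreasing in k. Hence (3) holds strictly at $k=\chi<k_0$, and Theorem 2 applies. ∎

## D. Analysis of Strong Alignment

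### D.1. Proof of Theorem 5

We use Chebyshev's theorem (Rivlin, 1990): every monic quintic has maximum modulus at least 1/16 on [−1, 1], and $x^5-\frac54x^3+\frac5{16}x$ attains this value.

Normalize r(0) = 1. Put u = h/L and κ = χΓ, and rename βL as β. Condition (3) becomes

$$\kappa\,u\,r\,\big(1/r-\alpha-\beta u\big)^2\le4(\alpha-\beta/\kappa)\qquad(0<u\le1).\tag{10}$$

Here $r=\frac1K\sum_{j<K}(1-y)^j$ with $y=\eta_lLu(1+\Gamma u)\in[0,1]$. Let $\epsilon=\Xi/(2\sqrt\kappa)$, so that $(K-1)y/2=\epsilon(u^2+u/\Gamma)$. The bounds $0\le(1-y)^j-1+jy\le j^2y^2/2$ show that, for bounded Ξ,

$$\sqrt\kappa\,(1/r-1)=\tfrac\Xi2u^2+O(\Gamma^{-1/2}).\tag{11}$$

The error is uniform in u, K, $\eta_l$ and χ ∈ [1/2, 1].

**Stability.** Take $\alpha=1-\frac5{16}\epsilon$ and $\beta=\frac54\epsilon$. By (11), the left side of (10) is

$$\tfrac{\Xi^2}4\,u\big(u^2-\tfrac54u+\tfrac5{16}\big)^2+o(1)\le(\Xi/32)^2+o(1).$$

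The right side is 4 + o(1). So (10) is strict when Ξ ≤ 64 − δ and Γ is large.

**Instability for Ξ = 64 + δ.** Suppose that (10) has solutions along a sequence with Γ → ∞. Put

$$\ell(u)=\sqrt\kappa\,(\alpha+\beta u-1),\qquad a=\alpha-\beta/\kappa=1+\ell(-1/\kappa)/\sqrt\kappa\ \ge0,$$

and let |ℓ| be the larger absolute coefficient of the affine function ℓ. Evaluating (10) at u = 1/2 and u = 1 gives $|\ell|=O(1+\sqrt a)$. Also $a\le1+O(|\ell|/\sqrt\kappa)$. Hence |ℓ| is bounded and a → 1.

Along a subsequence ℓ converges, and its limit satisfies $\sqrt u\,|\frac\Xi2u^2-\ell(u)|\le2$ on [0, 1]. Substituting $u=x^2$ gives an odd quintic with leading coefficient Ξ/2 that is bounded by 2 on [−1, 1]. Chebyshev's theorem forces Ξ ≤ 64, a contradiction. By Theorem 2, there is $\Gamma^\dagger$ such that an unstable two-dimensional federation exists whenever Ξ = 64 + δ and $\Gamma\ge\Gamma^\dagger$.

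**Instability for larger Ξ.** Write $\Xi=\sqrt\chi\,\sigma\Gamma^{5/2}$, where $\sigma=(K-1)\eta_l/\gamma$. Decrease L to the value L′ at which Ξ = 64 + δ. The step-size remains admissible, and any federation for L′ is also one for L. If $\gamma L'\ge\Gamma^\dagger$, the previous step applies.

Otherwise $\sigma\ge\sigma_0:=64(\Gamma^\dagger)^{-5/2}$. Take two equally weighted scalar clients with curvatures 1/γ and L. Their values of f satisfy

$$\tfrac12(1-e^{-2\sigma_0})\le f_1\le\tfrac12,\qquad f_2\le\tfrac1{1+\Gamma}.$$

Therefore $M=\frac12(f_1+f_2)-\frac\chi4(\Gamma-1)(f_1-f_2)$ is negative once Γ exceeds a constant that depends only on δ. ∎

### D.2. Proof of Proposition 6

(i) We first show that f is nondecreasing. This is clear for K = 1. For K ≥ 2, put $\lambda=h+\gamma h^2$ and $y=\eta_l\lambda\le1/K$. Then

$$0\le-\frac{\lambda q'(\lambda)}{q(\lambda)}=\frac y{1-y}\cdot\frac{\sum_{j<K}j(1-y)^j}{\sum_{j<K}(1-y)^j}\le\frac y{1-y}\cdot\frac{K-1}2\le\frac12 .$$

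Hence $f'(h)\ge q(\lambda)+2\lambda q'(\lambda)\ge0$. In a common eigenbasis, each eigenvalue of M has the form $\mathbb Ef(h)+k\operatorname{Cov}(f(h),h)$. The first term is positive and the second is nonnegative.

(ii) Normalize γ = 1 as in Appendix C. From $H_c\Pi^\top\Pi H_c\preceq\Gamma H_c$ we get $H_c\Pi^\top\Pi H_c\preceq\frac\Gamma{1+\Gamma}A_c$. Apply (7) with $\nu=1/(K\eta_l)$ to obtain

$$|v^*Nv|\le\frac\Gamma{1+\Gamma}\,\mathbb E\,v^*\frac{A_c(\nu q(A_c)+I)^2}{4\nu}v .$$

On [0, Λ], the value $x=\nu q(\lambda)$ lies in $[1-\Gamma^{-1/2},1]$. Since Γ ≥ 3,

$$\frac{(x+1)^2}{4x}=1+\frac{(1-x)^2}{4x}\le1+\frac{0.6}\Gamma .$$

Thus $|v^*Nv|\le\rho\,v^*Bv$ with the stated ρ < 1. This inequality is all that the proofs of Theorem 3(i) and (ii) use. ∎

## E. Proof of Theorem 7

(i) Let $Y_c=I+\tau H_c$ and $\bar Y=\mathbb EY_c$. Then $f(H_c)=I-Y_c^{-1}$, and (2) gives $M=I-G+\frac k\tau(G\bar Y-I)$. Hence

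$$G^{-1/2}MG^{1/2}=(I-G)+\tfrac k\tau\big(G^{1/2}\bar YG^{1/2}-I\big),\tag{12}$$

which is symmetric. The identity

$$\bar YG\bar Y-\bar Y=\mathbb E\big[(Y_c-\bar Y)Y_c^{-1}(Y_c-\bar Y)\big]\succeq0\tag{13}$$

shows that $G\succeq\bar Y^{-1}$. Together with $G\preceq I$, this gives $I\preceq G^{1/2}\bar YG^{1/2}\preceq(1+\tau L)I$. Moreover $I-G\succeq\tau\bar H/(1+\tau L)\succ0$. The eigenvalue bounds now follow from (12).

If $H_c\succeq\mu I$ and τ = 1/μ, then $I-G\succeq I/2$. The condition number of $G^{1/2}$ is at most $\sqrt{1+\tau L}$, which gives the norm bound.

(ii) At $\omega^\circ$ every initial local gradient equals g, so the mean displacement is $-\tau Gg$. The fixed point is therefore $\omega^\circ-\tau M^{-1}Gg$. If $V\succ0$, the matrix in (13) is positive definite. The second term of (12) is then k times a fixed positive definite matrix, so $\|M^{-1}\|=O(1/\gamma)$.

(iii) A constant response makes M a positive multiple of $\bar H+kV\succ0$, and proximal responses are covered by (i).

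Conversely, suppose that no federation is unstable for any γ. By Theorem 2, (10) has solutions for arbitrarily large κ. Evaluating it at u = 1/2 and u = 1 gives

$$|\alpha|+|\beta|=O\Big(1+\sqrt{(|\alpha|+|\beta|)/\kappa}\Big),$$

so α and β are bounded. Divide (10) by κ and pass to a convergent subsequence. The limit shows that 1/r is affine. Since 1/r is positive and nondecreasing, r has one of the stated forms. ∎
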